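\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Two coincidences between $L_p$-quantiles of integer order characterize the Student $t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For integers $1\le p<q$, the $L_p$- and $L_q$-quantiles of a Student $t$ distribution with $p+q-1$ degrees of freedom are known to agree at every level. This paper studies the converse for all pairs of integer orders, assuming only that the distribution is nondegenerate and has a finite moment of order $q-1$. We show that such a coincidence forces two balanced power tails of index $p+q-1$, and that the tail constant and the first $p$ moments then determine the distribution. We deduce that a distribution having two different coincidences is a Student $t$, up to location and scale. The second coincidence is needed only at infinitely many levels. For $q\ge3$, a single coincidence together with the first $2\lceil p/2\rceil$ moments also identifies the Student $t$. For every $p\ge3$, examples with $q=p+1$ show that this number of moments cannot be reduced.
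\end{abstract}

\noindent\textbf{Keywords}: characterization of distributions, expectiles, generalized quantiles, heavy tails, partial moments.

\section{Introduction}

The $L_p$-quantiles of \citet{Chen96} minimize an expected power loss that weights positive and negative errors differently. They include the quantiles ($p=1$) and the expectiles of \citet{NP87} ($p=2$), and they belong to the M-quantiles of \citet{BC88}. Their use as risk measures \citep{BKMR14,DGS19} raises a basic question: for which distributions do two different orders give the same answer at every level?

The question goes back to \citet{K92,K93}, who found that quantiles and expectiles agree exactly for the affine transformations of the Student $t$ with two degrees of freedom. \citet{AR95} gave sufficient conditions for a quantile to equal an expectile, and \citet{Z14} allowed a change of level between the two. A parallel literature concerns regressions of order statistics. The conditions by which \citet{NBA03} and \citet{AN10} characterize the Student $t$ with two and three degrees of freedom amount to the equality of quantiles with $L_2$- and $L_3$-quantiles, respectively; see also \citet{YA10}.

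For higher orders, the published results that we know of go in one direction. \citet{BBP17} proved that the quantiles of the Student $t$ with $n$ degrees of freedom are also its $L_n$-quantiles. \citet{BMP22} found that this is one of a family of coincidences: for the same distribution, the $L_p$- and $L_q$-quantiles agree whenever $p+q=n+1$. They obtained this from inter-order relations between partial moments. Their work does not say which other distributions have one of these coincidences, or whether any other distribution has several.

This paper addresses both questions for arbitrary integer orders $p<q$. Our first contribution is a global uniqueness theorem. Suppose that a nondegenerate random variable $X$, with a finite moment of order $q-1$, has the same $L_p$- and $L_q$-quantiles. We prove that its distribution function is real analytic and that, for some $c>0$,
$$
\PP(X>m)\sim\PP(X<-m)\sim c\,m^{-(p+q-1)},\qquad m\to\infty .
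$$
Among all distributions with this coincidence, that of $X$ is determined by $c$ and its first $p$ moments (Theorem \ref{th:unique}). Thus $p+1$ numbers suffice, however large $q$ is. No smoothness, symmetry, regular variation or closeness to the Student $t$ is assumed.

Our second contribution is a converse to the theorem of \citet{BMP22}. If, for such an $X$, the quantiles of any other pair of integer orders agree at infinitely many levels, then $X$ has a Student $t$ distribution up to location and scale (Theorem \ref{th:main}). Hence \emph{no distribution outside the Student family has more than one coincidence between integer orders}. For $q\ge3$, the second coincidence may be replaced by the requirement that the first $2\lceil p/2\rceil$ moments be those of a Student $t$ with $p+q-1$ degrees of freedom (Theorem \ref{th:student}). Some additional requirement is necessary: for each $p\ge3$ we exhibit other distributions whose $L_p$- and $L_{p+1}$-quantiles agree.

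Section \ref{sec:bg} fixes the notation and recasts the problem in terms of partial moments. Section \ref{sec:rel} contains the results on tails and uniqueness, and Section \ref{sec:lp} the characterizations of the Student $t$. The longer proofs are in the Appendix.

\section{Mathematical background}\label{sec:bg}

All orders belong to $\N=\{1,2,\ldots\}$ and all random variables are nondegenerate. We write $x_\pm=\max(\pm x,0)$ and $(x)_k=x(x+1)\cdots(x+k-1)$, with $(x)_0=1$. By $X\in L^k$ we mean $\E[|X|^k]<\infty$, and we put $\mu_i=\E[X^i]$. A \emph{Student variable with $n$ degrees of freedom} is a variable $a+bY$, where $a\in\R$, $b>0$ and $Y$ has density proportional to $(1+y^2/n)^{-(n+1)/2}$.

For $X\in L^{k-1}$ consider the normalized upper, lower and complete moments about $m\in\R$,
$$
U_k(m)=\frac{\E[((X-m)_+)^{k-1}]}{(k-1)!},\quad
V_k(m)=\frac{\E[((X-m)_-)^{k-1}]}{(k-1)!},\quad
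P_k(m)=\frac{\E[(m-X)^{k-1}]}{(k-1)!},
$$
with $U_1(m)=\PP(X>m)$ and $V_1(m)=\PP(X\le m)$. The polynomial $P_k$ encodes the first $k-1$ moments, and
\begin{equation}\label{eq:P}
V_k=P_k+(-1)^kU_k .
\end{equation}
For $r\in\N$, Tonelli's theorem gives
\begin{equation}\label{eq:int}
U_{k+r}(m)=\int_m^\infty\frac{(x-m)^{r-1}}{(r-1)!}U_k(x)\dd x,\qquad
V_{k+r}(m)=\int_{-\infty}^m\frac{(m-x)^{r-1}}{(r-1)!}V_k(x)\dd x .
\end{equation}
In particular $U_{k+1}'=-U_k$ and $V_{k+1}'=V_k$ wherever the right-hand sides are continuous.

For $k\ge2$ and $\tau\in(0,1)$, the $L_k$-quantile $\rho_{k,\tau}(X)$ is the unique solution $m$ of the first order condition $\tau U_k(m)=(1-\tau)V_k(m)$. For $k=1$ we take the left quantile. In both cases $\tau\mapsto\rho_{k,\tau}(X)$ is the quantile function of the distribution function
$$
F_k=\frac{V_k}{U_k+V_k},
$$
which is continuous for $k\ge2$; compare \citet{J94}.

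For $p<q$, let $\CC_{p,q}$ be the class of all $X\in L^{q-1}$ such that $\rho_{p,\tau}(X)=\rho_{q,\tau}(X)$ for every $\tau\in(0,1)$. This condition says that $F_p=F_q$, that is,
\begin{equation}\label{eq:main}
V_p\,U_q=U_p\,V_q\qquad\text{on }\R .
\end{equation}
Equivalently, $X$ satisfies an inter-order relation $U_q=wU_p$, $V_q=wV_p$ with an unspecified function $w$. For $X\in\CC_{p,q}$ the functions $U_p$ and $V_p$ are continuous even when $p=1$, since then $V_1=F_q$. The class is therefore invariant under $X\mapsto a+bX$ for all $b\ne0$. We rely on the following result.

\begin{theorem}[\citealp{BMP22}, Theorem 4.1 and Corollary 4.2]\label{th:BMP}
A Student variable with $n$ degrees of freedom belongs to $\CC_{p,q}$ whenever $p<q$ and $p+q=n+1$.
\end{theorem}

We also use the fact that the likelihood ratio order implies the usual stochastic order \citep[Section 1.C]{SS07}. Explicitly, let $f_1$ and $f_2=\omega f_1$ be nonnegative functions on $(0,\infty)$ with finite positive integrals. If $\omega$ is nondecreasing, then
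\begin{equation}\label{eq:lr}
\frac{\int_y^\infty f_1}{\int_0^\infty f_1}\le\frac{\int_y^\infty f_2}{\int_0^\infty f_2},\qquad y\ge0 .
\end{equation}

\section{Distributions satisfying an inter-order relation}\label{sec:rel}

Given $p<q$, we write throughout
$$
n=p+q-1,\qquad p^*=2\lceil p/2\rceil,\qquad \eps=(-1)^p,\qquad D=V_q-\eps U_q .
$$
By \eqref{eq:P}, equation \eqref{eq:main} can be written as
\begin{equation}\label{eq:solved}
D\,U_p=P_p\,U_q .
\end{equation}
Our starting point is that this nonlinear equation has a first integral. For $(p,q)=(1,2)$ it is the product $U_2V_2$, whose constancy is a known step in the characterization of the Student $t$ with two degrees of freedom \citep[see][]{YA10}.

\begin{lemma}\label{lem:W}
For $X\in\CC_{p,q}$, the function
\begin{equation}\label{eq:W}
W=\sum_{k=p+1}^{q}V_k\,U_{p+q+1-k}
\end{equation}
is a positive constant, which is the same for $X$ and $-X$. The support of $X$ is unbounded in both directions.
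\end{lemma}

\begin{proof}
The derivative telescopes:
$$
W'=\sum_{k=p+1}^q\big(V_{k-1}U_{p+q+1-k}-V_kU_{p+q-k}\big)=V_pU_q-V_qU_p=0 .
$$
All terms of \eqref{eq:W} are positive at a point that has mass on both sides, and all vanish at a point that does not. Hence $W>0$ and every point has mass on both sides. Replacing $X$ by $-X$ and $m$ by $-m$ only reverses the order of the terms.
\end{proof}

The constant $W$ links the two tails, which turn out to have the same size.

\begin{proposition}\label{prop:tail}
Let $X\in\CC_{p,q}$.
\begin{enumerate}
\item[(1)] The distribution function of $X$ is real analytic on $\R$.
\item[(2)] As $m\to\infty$,
\begin{equation}\label{eq:c}
\PP(X>m)\sim\PP(X<-m)\sim c\,m^{-n},\qquad c=\frac{(n-1)!\,W}{\sum_{i=p}^{q-1}1/i}.
\end{equation}
\item[(3)] There are numbers $T_0=1,T_1,\ldots,T_{n-1}$ such that, for $1\le k\le n$ and $m\to\infty$,
\begin{align}
U_k(m)&=\frac{c\,(n-k)!}{(n-1)!}\,m^{k-1-n}\Big[\sum_{l=0}^{n-1}(n+1-k)_l\,T_l\,m^{-l}+O(m^{-n})\Big],\label{eq:Uexp}\\
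V_k(m)&=\frac{m^{k-1}}{(k-1)!}\Big[\sum_{l=0}^{n-1}(-1)^l\binom{k-1}{l}\mu_l\,m^{-l}+O(m^{-n})\Big].\label{eq:Vexp}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix \ref{A:tail}.
\end{proof}

We call $c$ the \emph{tail constant} of $X$. By \eqref{eq:c}, $X$ belongs to $L^{n-1}$ but not to $L^n$.

\begin{remark}
If the tail is assumed to be regularly varying, the index $p+q-1$ is suggested by the asymptotics of extreme $L_p$-quantiles in \citet{DGS19}. Here regular variation is part of the conclusion.
\end{remark}

The main result of this section follows.

\begin{theorem}\label{th:unique}
Let $X,\tilde X\in\CC_{p,q}$ have the same tail constant and the same first $p$ moments. Then $X$ and $\tilde X$ have the same distribution.
\end{theorem}

\begin{proof}
Appendix \ref{A:unique}.
\end{proof}

The proof shows that a suitable difference of partial moments solves a linear equation with a positive, mass preserving kernel, and so cannot change sign. The link between positivity, conservation of mass and $L^1$ contraction is classical; see \citet{CT80}.

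\begin{corollary}\label{cor:sym}
If $X\in\CC_{p,q}$ and its central moments of odd order at most $p$ vanish, then $X$ is symmetric about its mean.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:unique} to $X-\mu_1$ and $\mu_1-X$, which have the same tail constant by \eqref{eq:c}.
\end{proof}

In the symmetric case moments alone suffice. Note that $p^*\le n-1$ whenever $q\ge3$, so that the moments in the next statement are finite.

\begin{theorem}\label{th:sym}
Let $q\ge3$ and let $X,\tilde X\in\CC_{p,q}$ have the same first $p^*$ moments. If their central moments of odd order at most $p$ vanish, then $X$ and $\tilde X$ have the same distribution.
\end{theorem}

\begin{proof}
Appendix \ref{A:sym}.
\end{proof}

\section{On the characterization of the Student $t$ by its $L_p$-quantiles}\label{sec:lp}

We first locate the Student variables within a single class $\CC_{p,q}$. By \eqref{eq:c}, they must have $n=p+q-1$ degrees of freedom.

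\begin{theorem}\label{th:student}
Let $X\in\CC_{p,q}$. If $p\le2$, then $X$ is a Student variable. If $p\ge3$, then $X$ is a Student variable if and only if its standardized moments of orders $3,\ldots,p^*$ are those of the Student $t$ with $n$ degrees of freedom.
\end{theorem}

\begin{proof}
Necessity is clear. For $p=1$, take the Student variable with $n$ degrees of freedom that has the same mean and tail constant as $X$, and apply Theorems \ref{th:BMP} and \ref{th:unique}. For $p\ge2$, match the mean and variance instead, and apply Theorems \ref{th:BMP} and \ref{th:sym}.
\end{proof}

We now show that a second coincidence forces the required moments. Each coincidence ties the moment $\mu_l$ to the tail coefficient $T_l$. The following lemma ensures that different coincidences give independent equations.

\begin{lemma}\label{lem:det}
Let $n,l\in\N$ with $3\le l\le n/2+1$. Then
$$
R_l(j)=\frac{\binom{n-j}{l}-\binom{j-1}{l}}{(n+1-j)_l-(j)_l}
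$$
is strictly decreasing in $j\in\{1,\ldots,\lfloor n/2\rfloor\}$.
\end{lemma}

\begin{proof}
Appendix \ref{A:det}.
\end{proof}

\begin{theorem}\label{th:main}
Let $X\in\CC_{p,q}$, and let $p'<q'$ be a different pair of positive integers with $X\in L^{q'-1}$. Suppose that
$$
\rho_{p',\tau}(X)=\rho_{q',\tau}(X)\qquad\text{for infinitely many }\tau\in(0,1).
$$
Then $p'+q'=p+q$, and $X$ is a Student variable with $p+q-1$ degrees of freedom.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:tail}, $q'\le n$ and the function $\Delta=V_{p'}U_{q'}-U_{p'}V_{q'}$ is real analytic. If $m=\rho_{p',\tau}(X)=\rho_{q',\tau}(X)$, then $F_{p'}(m)=F_{q'}(m)=\tau$, and so $\Delta(m)=0$. Thus $\Delta$ has infinitely many zeros, and by analyticity its zero set is unbounded. Replacing $X$ by $-X$ if necessary, we may assume that $\Delta$ vanishes along a sequence tending to $+\infty$.

By \eqref{eq:Uexp} and \eqref{eq:Vexp}, $m^nU_k(m)/V_k(m)\to c/\binom{n-1}{k-1}$. Hence $\binom{n-1}{p'-1}=\binom{n-1}{q'-1}$, which gives $p'+q'=n+1$. So $p$ and $p'$ are distinct and at most $n/2$. In particular $n\ge4$.

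Let $(j,k)$ be either of the two pairs. The same expansions show that $m(V_kU_j-V_jU_k)$ is a polynomial in $1/m$ of degree less than $n$, plus $O(m^{-n})$. It vanishes along a sequence tending to infinity, so the polynomial is zero:
\begin{equation}\label{eq:coef}
\sum_{i=0}^{l}(-1)^i\mu_i\,T_{l-i}\left[\binom{k-1}{i}(k)_{l-i}-\binom{j-1}{i}(j)_{l-i}\right]=0,\qquad 1\le l\le n-1 .
\end{equation}
Let $\tilde X$ be the Student variable with $n$ degrees of freedom that has the same mean and variance as $X$. By Theorem \ref{th:BMP}, its coefficients $\tilde\mu_l,\tilde T_l$ also satisfy \eqref{eq:coef} for both pairs.

We prove by induction that $\mu_l=\tilde\mu_l$ and $T_l=\tilde T_l$ for $0\le l\le p+1$. Note that $p+1\le n/2+1\le n-1$. The case $l=0$ is trivial. If the claim holds below $l$, subtracting the equations \eqref{eq:coef} for $X$ and $\tilde X$ and dividing by $(k)_l-(j)_l>0$ gives
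$$
T_l-\tilde T_l+(-1)^lR_l(j)\,(\mu_l-\tilde\mu_l)=0,\qquad j\in\{p,p'\},
$$
with $R_l$ given by the formula in Lemma \ref{lem:det}. For $l\le2$ we have $\mu_l=\tilde\mu_l$ by the choice of $\tilde X$, and hence $T_l=\tilde T_l$. For $l\ge3$, Lemma \ref{lem:det} gives $R_l(p)\ne R_l(p')$, so both differences vanish.

Thus $X$ and $\tilde X$ share their first $p+1\ge p^*$ moments, and Theorem \ref{th:student} completes the proof.
\end{proof}

This determines all the ways in which coincidences can occur together.

\begin{corollary}\label{cor:pattern}
For a random variable $X$, let $\mathcal I(X)$ be the set of pairs of positive integers $p<q$ with $X\in\CC_{p,q}$. Then $\mathcal I(X)$ has more than one element if and only if $X$ is a Student variable with $n$ degrees of freedom for some integer $n\ge4$. In that case
$$
\mathcal I(X)=\{(j,n+1-j):1\le j\le n/2\}.
$$
In particular, the quantiles of three distinct integer orders never agree at all levels.
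\end{corollary}

\begin{proof}
Combine Theorems \ref{th:BMP} and \ref{th:main}. Three coinciding orders would give two pairs with different sums.
\end{proof}

Finally, we show that one coincidence is not enough in general, and that the moment conditions above are needed.

\begin{proposition}\label{prop:sharp}
Let $Y$ be a Student variable with $2p$ degrees of freedom. Every vector sufficiently close to $(\E[Y],\ldots,\E[Y^p])$ is the vector of the first $p$ moments of some member of $\CC_{p,p+1}$. For odd $p$, the tail constant can also be prescribed near that of $Y$. Consequently, for every $p\ge3$, the class $\CC_{p,p+1}$ contains a variable that shares its first $p^*-1$ moments with $Y$ and is not a Student variable.
\end{proposition}

\begin{proof}
Appendix \ref{A:sharp}.
\end{proof}

For example, for all $a$ close to $4$,
$$
f_a(x)=\frac1{12}\,\frac{\mathrm d^4}{\mathrm dx^4}\sqrt{(x^3+3x)^2+a}
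$$
is a symmetric density with unit variance whose $L_3$- and $L_4$-quantiles coincide. It is a Student density only for $a=4$, when it equals $60(x^2+4)^{-7/2}$.

\begin{remark}
For odd $p$ and $q=p+1$, Proposition \ref{prop:sharp} shows that none of the $p+1$ parameters in Theorem \ref{th:unique} can be omitted. For even $p$, the tail constant can be omitted in the symmetric case, by Theorem \ref{th:sym}. We do not know whether it can be omitted for all asymmetric distributions when $p$ is even. Non-integer orders are not treated here, since our proofs use the polynomial identity \eqref{eq:P}.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:tail}}\label{A:tail}

Let $X\in\CC_{p,q}$. By Lemma \ref{lem:W}, the functions $U_k$ and $V_k$ are everywhere positive.

\medskip\noindent\emph{Step 1: analyticity.}
On the set where $D\ne0$, the equations $U_k'=-U_{k-1}$ and $V_k'=V_{k-1}$, $p<k\le q$, are closed by $U_p=P_pU_q/D$ and $V_p=P_p+\eps U_p$. This is an analytic system of ordinary differential equations, so $U_q$ is analytic there. For odd $p$ we have $D>0$ everywhere.

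Let $p$ be even. Then $D'=U_{q-1}+V_{q-1}>0$ and $D$ has exactly one zero $m_0$. By \eqref{eq:solved}, $P_p(m_0)=0$. If $q=p+1$, then $U_q+V_q=P_q$ and $U_qV_q=W$, so $D^2=P_q^2-4W$ is a polynomial. Since $D'(m_0)>0$, this polynomial has a double zero at $m_0$, and $D$ is one of its analytic square roots. Hence $U_q=(P_q-D)/2$ is analytic at $m_0$.

If $q\ge p+2$, equation \eqref{eq:solved} reads $U_p=\Phi(U_p)$, where
$$
\Phi(g)(m)=\frac{P_p(m)}{m-m_0}\cdot\frac{U_q^g(m)}{\int_0^1(U^g_{q-1}+V^g_{q-1})(m_0+s(m-m_0))\dd s}.
$$
Here $U_p^g=g$ and $V_p^g=P_p+g$, and for $k>p$,
$$
U_k^g(m)=U_k(m_0)-\int_{m_0}^mU_{k-1}^g,\qquad V_k^g(m)=V_k(m_0)+\int_{m_0}^mV_{k-1}^g .
$$
The factor $P_p(m)/(m-m_0)$ is a polynomial, the second denominator is positive at $m_0$, and $g$ enters $\Phi$ only after at least one integration. Restrict to $|m-m_0|\le\delta$ and to the ball $\sup|g-U_p(m_0)|\le1$. Then $\Phi(g)=U_p(m_0)+O(\delta)$, and $\Phi$ has Lipschitz constant $O(\delta)$. For small $\delta$ it is therefore a contraction of this ball, both among continuous functions on the real interval and among bounded holomorphic functions on the complex disc that are continuous up to the boundary. The two fixed points agree on the interval, so $U_p$ is analytic at $m_0$.

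In all cases $U_q$ is analytic on $\R$, and (1) follows by differentiation.

\medskip\noindent\emph{Step 2: a first bound.}
As $m\to\infty$ we have $V_{p+1}\sim m^p/p!$, so the inequality $V_{p+1}U_q\le W$ gives $U_q=O(m^{-p})$. By Markov's inequality,
$$
\PP(X>2m)\le(q-1)!\,m^{1-q}\,U_q(m)=O(m^{-n}).
$$
The same holds for $-X$. Hence $X\in L^{n-1}$, and $U_k=O(m^{k-1-n})$ for $1\le k\le n$. Together with \eqref{eq:P}, this proves \eqref{eq:Vexp}.

Call a function \emph{expandable} if it is a polynomial in $1/m$ plus $O(m^{-n})$ as $m\to\infty$. This property is preserved by sums, products and division by an expandable function with a nonzero limit. Put
$$
y_k=m^{n+1-k}U_k,\qquad w_k=m^{1-k}V_k .
$$
The $y_k$ are bounded on $[1,\infty)$, and $w_k$ is expandable with limit $1/(k-1)!$. We shall show that $y_1$ is expandable.

\medskip\noindent\emph{Step 3: the orders $p,\ldots,q$.}
Let $d=q-p$ and $\vartheta=-m\,\mathrm d/\mathrm dm$, so that $\vartheta m^{-s}=sm^{-s}$. We have $y_{k-1}=(n+1-k+\vartheta)y_k$, and hence $y_p=(p+\vartheta)_d\,y_q$. Equation \eqref{eq:main} says $w_py_q=w_qy_p$, that is,
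\begin{equation}\label{eq:euler}
\chi(\vartheta)y_q=\gamma\,y_q,\qquad \chi(s)=(p+s)_d-(p)_d,\qquad\gamma=\frac{w_p}{w_q}-(p)_d .
\end{equation}
The function $\gamma$ is expandable with limit zero. The polynomial $\chi$ has a simple root at $0$. Its other roots have negative real part, because $|p+i+s|>p+i$ for $i\ge0$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$.

\smallskip
\emph{Claim. If $z$ is smooth and bounded on $[1,\infty)$ and $\chi(\vartheta)z=O(m^{-l})$ for some $l>0$, then there is a constant $C$ such that $\vartheta^i(z-C)=O(m^{-l})$ for $0\le i\le d$.}

\smallskip
For a root $s$ of $\chi$, the map $g\mapsto m^{-s}\int_m^\infty g(x)x^{s-1}\dd x$ is a right inverse of $\vartheta-s$ and preserves the bound $O(m^{-l})$. Composing these maps over all roots gives a function $z_0$ with $\chi(\vartheta)z_0=\chi(\vartheta)z$ and $\vartheta^iz_0=O(m^{-l})$ for $0\le i\le d$. The difference $z-z_0$ is a linear combination of $1$ and of functions $m^{-s}(\log m)^h$ with $\operatorname{Re}s<0$. Being bounded, it is constant. This proves the claim.

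Suppose now that $y_q$ is a polynomial in $1/m$ plus $O(m^{-l})$, where $0\le l\le n-1$. This is true for $l=0$. Then $\gamma y_q=\sum_{i=1}^lb_im^{-i}+O(m^{-l-1})$ for some constants $b_i$. By \eqref{eq:euler}, the claim applies to
$$
z=y_q-\sum_{i=1}^l\frac{b_i}{\chi(i)}\,m^{-i}
$$
with exponent $l+1$. Proceeding up to $l=n-1$, we find that $y_q,\vartheta y_q,\ldots,\vartheta^dy_q$ are expandable. Therefore so are $y_p,\ldots,y_q$.

\medskip\noindent\emph{Step 4: the remaining orders.}
For $1\le r\le p-1$, differentiate \eqref{eq:main} $r$ times and multiply by $m^{r+1}$:
$$
\sum_{i=0}^r(-1)^i\binom ri\big(w_{p-r+i}\,y_{q-i}-w_{q-r+i}\,y_{p-i}\big)=0 .
$$
Here $y_{p-r}$ has coefficient $\pm w_q$, and every other $y_k$ has $k>p-r$. By induction on $r$, $y_1$ is expandable. We can thus write
$$
\PP(X>m)=\sum_{l=0}^{n-1}a_l\,m^{-n-l}+O(m^{-2n}).
$$
Repeated integration gives, for $1\le k\le n$,
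$$
U_k(m)=\sum_{l=0}^{n-1}a_l\,\frac{(n+l-k)!}{(n+l-1)!}\,m^{k-1-n-l}+O(m^{k-1-2n}).
$$
Letting $m\to\infty$ in \eqref{eq:W}, we obtain $W=\frac{a_0}{(n-1)!}\sum_{k=p+1}^q\frac1{k-1}$, so that $a_0=c$. Since $-X$ has the same $W$, this proves \eqref{eq:c}. Setting $T_l=a_l/(c\,(n)_l)$ gives \eqref{eq:Uexp}. \qed

\subsection{Proof of Theorem \ref{th:unique}}\label{A:unique}

Let $X,\tilde X\in\CC_{p,q}$ share their tail constant and their first $p$ moments. Quantities related to $\tilde X$ carry a tilde. Put
$$
u_k=U_k-\tilde U_k,\quad v_k=V_k-\tilde V_k,\quad \bar U_k=\tfrac12(U_k+\tilde U_k),\quad\bar V_k=\tfrac12(V_k+\tilde V_k),\quad\bar D=\bar V_q-\eps\bar U_q .
$$
Subtracting the two equations \eqref{eq:main} gives the exact identity
\begin{equation}\label{eq:diff}
\bar V_p\,u_q-\bar U_p\,v_q=\bar V_q\,u_p-\bar U_q\,v_p .
\end{equation}
Let $j$ be the odd element of $\{p,p+1\}$. Since $P_j=\tilde P_j$, equation \eqref{eq:P} allows us to define the smooth function
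$$
H=u_j=-v_j .
$$
It suffices to prove $H=0$, because $U_j$ determines the distribution. As the tail constants agree, \eqref{eq:Uexp} applied to $\pm X$ and $\pm\tilde X$ yields
\begin{equation}\label{eq:decay}
H(m)=O(|m|^{j-n-2}),\qquad |m|\to\infty .
\end{equation}
For odd $p$, the right-hand side of \eqref{eq:diff} is $\bar DH$. For even $p$ we have $u_p=v_p=-H'$, so it is $-\bar DH'$. In the latter case $\bar D$ is strictly increasing with one zero $m_0$, and $\bar DH=O(1/|m|)$ by \eqref{eq:decay}.

Suppose first that $j=q$, so that $p$ is even and $q=p+1$. The left-hand side of \eqref{eq:diff} is then $\bar D'H$. Hence $\bar DH$ is constant. It tends to zero, and so $H=0$.

From now on let $r=q-j\ge1$. By \eqref{eq:int}, the left-hand side of \eqref{eq:diff} equals $KH(m)=\int_\R K(m,x)H(x)\dd x$, where
$$
K(m,x)=\frac{|x-m|^{r-1}}{(r-1)!}\Big(\bar V_p(m)\mathbf 1_{\{m<x\}}+\bar U_p(m)\mathbf 1_{\{m>x\}}\Big).
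$$
This kernel is positive for $m\ne x$. Again by \eqref{eq:int},
$$
\lambda(x):=\int_\R K(m,x)\dd m=\bar V_{p+r}(x)+\bar U_{p+r}(x)=O(|x|^{n-j}),\qquad|x|\to\infty .
$$
Thus $\lambda|H|$ is integrable by \eqref{eq:decay}. We claim that
\begin{equation}\label{eq:L1}
\int_\R\lambda|H|\le\int_\R|KH| .
\end{equation}
For odd $p$ we have $\lambda=\bar D$, so $KH=\lambda H$ and \eqref{eq:L1} is an equality. For even $p$ we have $\lambda=\bar D'$ and $KH=-\bar DH'$. An integration by parts, whose boundary terms vanish, gives
$$
\int_\R\lambda|H|=-\int_\R\bar D\,\sgn(H)\,H'=\int_\R\sgn(H)\,KH\le\int_\R|KH| .
$$

If $H$ took both signs, then $|KH|<K|H|$ at every point. Integrating would give $\int|KH|<\int\lambda|H|$, contrary to \eqref{eq:L1}. Hence $H\ge0$ everywhere or $H\le0$ everywhere.

For odd $p$, equations \eqref{eq:P} and \eqref{eq:int} give $\int_\R H=u_{p+1}-v_{p+1}=\tilde P_{p+1}-P_{p+1}=0$. For even $p$, we have $KH(m_0)=-\bar D(m_0)H'(m_0)=0$. In both cases $H=0$. \qed

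\subsection{Proof of Theorem \ref{th:sym}}\label{A:sym}

Let $X$ and $\tilde X$ be as in the theorem. By Corollary \ref{cor:sym}, we may assume that both are symmetric about zero. Since $p^*$ is even,
\begin{equation}\label{eq:mom}
U_{p^*+1}(0)=\frac{\mu_{p^*}}{2\,p^*!}=\tilde U_{p^*+1}(0).
\end{equation}

\medskip\noindent\emph{Step 1: the case $q=p+1$.}
Here $U_qV_q=W$, $V_q+\eps U_q=P_q$ and $P_q=\tilde P_q$. If $p$ is even, then $P_q^2-4W=D^2$ has minimum zero, so $P_q$ determines $W$. If $p$ is odd, then $U_q=\frac12\big(\sqrt{P_q^2+4W}-P_q\big)$ is strictly increasing in $W$, while \eqref{eq:mom} says that $\int_0^\infty U_q=\int_0^\infty\tilde U_q$. In both cases $W=\tilde W$. The tail constants then agree by \eqref{eq:c}, and Theorem \ref{th:unique} applies.

From now on let $r=q-p-1\ge1$. We shall prove that $\ell=\log(U_p/\tilde U_p)$ does not change sign on $(0,\infty)$.

\medskip\noindent\emph{Step 2: a linear equation for $\ell$.}
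For $m,x>0$ define
\begin{gather*}
A(m,x)=((x-m)_+)^r,\qquad B(m,x)=(m+x)^r+\eps\sgn(m-x)\,|m-x|^r>0,\\
Q(m)=\int_0^m(m-x)^rP_p(x)\dd x .
\end{gather*}
In the integral \eqref{eq:int} for $V_q$, use $V_p(-x)=U_p(x)$ on the negative half-line and $V_p=P_p+\eps U_p$ on the positive one. Equation \eqref{eq:solved} becomes
\begin{equation}\label{eq:fix}
U_p(m)=P_p(m)\,\frac{\int_0^\infty A(m,x)U_p(x)\dd x}{Q(m)+\int_0^\infty B(m,x)U_p(x)\dd x},\qquad m>0 .
\end{equation}
The function $\tilde U_p$ solves the same equation, because $P_p=\tilde P_p$.

By \eqref{eq:solved}, \eqref{eq:Uexp} and \eqref{eq:Vexp},
$$
(\log U_p)'=\frac{P_p'}{P_p}-\frac{U_{q-1}}{U_q}-\frac{V_{q-1}+\eps U_{q-1}}{D}=-\frac qm+O(m^{-2}),\qquad m\to\infty,
$$
and likewise for $\tilde U_p$. Hence $\ell'$ is continuous and integrable on $[0,\infty)$. We can therefore write $\ell(x)=\xi([0,x])$, where $\xi=\ell(0)\delta_0+\ell'(x)\dd x$ is a finite signed measure on $[0,\infty)$.

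For $s\in[0,1]$ let $g_s=U_p^s\,\tilde U_p^{1-s}$. Then $\partial_sg_s=\ell g_s$, and $g_s(x)=O(x^{-q})$ uniformly in $s$, so all integrals below converge. For $m>0$ and $y\ge0$ put
\begin{gather*}
\alpha_s(m,y)=\frac{\int_y^\infty A(m,x)g_s(x)\dd x}{\int_0^\infty A(m,x)g_s(x)\dd x},\qquad
\beta_s(m,y)=\frac{\int_y^\infty B(m,x)g_s(x)\dd x}{\int_0^\infty B(m,x)g_s(x)\dd x},\\
\kappa_s(m)=\frac{\int_0^\infty B(m,x)g_s(x)\dd x}{Q(m)+\int_0^\infty B(m,x)g_s(x)\dd x}.
\end{gather*}
Replace $U_p$ by $g_s$ on the right-hand side of \eqref{eq:fix}, differentiate its logarithm in $s$, and integrate over $[0,1]$. After inserting $\ell(x)=\xi([0,x])$, Fubini's theorem gives
\begin{equation}\label{eq:G}
\ell(m)=\int_{[0,\infty)}G(m,y)\,\xi(\mathrm dy),\qquad G(m,y)=\int_0^1\big[\alpha_s(m,y)-\kappa_s(m)\beta_s(m,y)\big]\dd s .
\end{equation}

\medskip\noindent\emph{Step 3: $G(\cdot,y)$ is a distribution function.}
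Write $B(m,x)=x^rb(m/x)$, where
$$
b(t)=\begin{cases}(1+t)^r-\eps(1-t)^r,&0<t\le1,\\ (t+1)^r+\eps(t-1)^r,&t\ge1.\end{cases}
$$
Since $r\ge1$, the function $b$ is continuously differentiable. On each of the two intervals it is a polynomial with nonnegative coefficients and degree at most $r$. Hence $tb'(t)/b(t)$ is nondecreasing on $(0,\infty)$ and at most $r$. Equivalently,
\begin{equation}\label{eq:elast}
m\,\partial_m\log B(m,x)\ \text{ is nonincreasing in $x$ and at most $r$.}
\end{equation}
We obtain four properties.
\begin{enumerate}
\item[(a)] For $m<m'$, $A(m',\cdot)$ is $A(m,\cdot)$ times a nondecreasing function. By \eqref{eq:lr}, $\alpha_s(m,y)$ is nondecreasing in $m$. It equals $1$ for $m\ge y$.
\item[(b)] For $m<m'$, the ratio $B(m,x)/B(m',x)$ is nondecreasing in $x$ by \eqref{eq:elast}. By \eqref{eq:lr}, the positive function $\beta_s(m,y)$ is nonincreasing in $m$.
\item[(c)] By symmetry, $P_p$ has nonnegative coefficients. So $Q$ is a polynomial with nonnegative coefficients that is divisible by $m^{r+1}$, and $Q(m)/m^r$ increases strictly to infinity. By \eqref{eq:elast}, $B(m,x)/m^r$ is nonincreasing in $m$. Hence $\kappa_s(m)$ decreases strictly to zero.
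\item[(d)] The ratio $A/B$ equals $\omega/(1-\eps\omega)$, where $\omega=((x-m)_+/(x+m))^r$. It is nondecreasing in $x$, so \eqref{eq:lr} gives $\alpha_s\ge\beta_s\ge\kappa_s\beta_s$.
\end{enumerate}
Thus the continuous function $G(\cdot,y)$ on $(0,\infty)$ is nonnegative and strictly increasing, with limit $1$. It follows that $G(m,y)=\Gamma_y([0,m])$ for a probability measure $\Gamma_y$ on $[0,\infty)$ that charges every nonempty open subinterval of $(0,\infty)$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\xi=\xi^+-\xi^-$ be the Jordan decomposition, and put $\eta^\pm=\int\Gamma_y\,\xi^\pm(\mathrm dy)$. Equation \eqref{eq:G} says that $\xi=\eta^+-\eta^-$. By minimality of the Jordan decomposition, $\eta^\pm\ge\xi^\pm$. The total masses agree, so $\eta^\pm=\xi^\pm$.

If $\xi^+$ and $\xi^-$ were both nonzero, each would therefore charge every nonempty open subinterval of $(0,\infty)$. This is impossible, since $\xi$ has a continuous density there. Hence $\xi$ has one sign, and so do $\ell$ and $U_p-\tilde U_p$ on $(0,\infty)$. By \eqref{eq:int} and \eqref{eq:mom},
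$$
\int_0^\infty x^{p^*-p}\big(U_p(x)-\tilde U_p(x)\big)\dd x=0 .
$$
So $U_p=\tilde U_p$ on $(0,\infty)$, and by symmetry the two distributions are equal. \qed

\subsection{Proof of Lemma \ref{lem:det}}\label{A:det}

Let $L=l-1$, so that $2\le L\le n/2$, and put
$$
\phi(x)=\prod_{r=1}^L(x-r),\qquad\psi(x)=\prod_{r=1}^L(x+r).
$$
For $i\in\N$ we have $\binom il-\binom{i-1}l=\phi(i)/L!$ and $(i+1)_l-(i)_l=l\,\psi(i)$. Let $\phi_0$ and $\psi_0$ be the even parts of $t\mapsto\phi(n/2+t)$ and $t\mapsto\psi(n/2+t)$. Summing over the range $j\le i\le n-j$, which is symmetric about $n/2$, we get
\begin{equation}\label{eq:R}
l!\,R_l(j)=\frac{\sum_{i=j}^{n-j}\phi_0(|i-n/2|)}{\sum_{i=j}^{n-j}\psi_0(|i-n/2|)} .
\end{equation}

Let $\sigma_h$ denote the $h$-th elementary symmetric polynomial, and put $a_r=n/2-r\ge0$ and $b_r=n/2+r$ for $1\le r\le L$. The coefficients of $t^h$ in $\phi(n/2+t)$ and $\psi(n/2+t)$ are $\sigma_{L-h}(a)$ and $\sigma_{L-h}(b)$. At most one $a_r$ vanishes, so $\sigma_h(a)>0$ for $0\le h<L$. For these $h$,
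$$
(h+1)\,\sigma_{h+1}(a)=\sum_{|S|=h}\Big(\prod_{r\in S}a_r\Big)\sum_{r\notin S}a_r<(L-h)\,\frac n2\,\sigma_h(a),
$$
where $S$ runs over subsets of $\{1,\ldots,L\}$. The reverse inequality holds for $b$. Hence the ratios $\zeta_h=\sigma_{L-h}(a)/\sigma_{L-h}(b)$ are strictly increasing in $h$. Since $L\ge2$, it follows that for $t>0$
$$
\phi_0'\psi_0-\phi_0\psi_0'=\sum_{\substack{0\le h<h'\le L\\ h,h'\text{ even}}}(h'-h)(\zeta_{h'}-\zeta_h)\,\sigma_{L-h}(b)\,\sigma_{L-h'}(b)\,t^{h+h'-1}>0 .
$$
Thus $\phi_0/\psi_0$ is strictly increasing on $[0,\infty)$.

The right-hand side of \eqref{eq:R} is a mean of values of $\phi_0/\psi_0$ with the positive weights $\psi_0$. Lowering $j$ by one adds two terms whose value exceeds all the previous ones, so the mean increases strictly. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{A:sharp}

Let $q=p+1$. Take a polynomial $P$ of degree $p$, with leading coefficient $1/p!$, close to the polynomial $P_q$ of $Y$. We construct functions $D$, $U$ and $V$ from it.

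If $p$ is odd, take any $W>0$ close to the constant \eqref{eq:W} of $Y$, and put $D=\sqrt{P^2+4W}$. If $p$ is even, then $P''>0$ and $P$ has a positive minimum at a point $m_0$. In this case put $W=P(m_0)^2/4$ and
$$
D(m)=(m-m_0)\sqrt{\frac{P(m)^2-4W}{(m-m_0)^2}} .
$$
The expression under this root is a positive polynomial. In both cases $D^2=P^2-4\eps W$, and $D$ is jointly analytic in $m$ and the free parameters. Define
$$
U=\frac\eps2(P-D),\qquad V=\frac12(P+D),\qquad f=\frac12D^{(q)} .
$$
Then $UV=W$, $V+\eps U=P$ and $(-1)^qU^{(q)}=V^{(q)}=f$. For the parameters of $Y$, Theorem \ref{th:BMP} and Lemma \ref{lem:W} show that $U$ and $V$ are the functions $U_q$ and $V_q$ of $Y$, so that $f$ is its density.

Near $\pm\infty$ we have $D=\pm P\sqrt{1-4\eps W/P^2}$. So $U$ near $+\infty$, and $V$ near $-\infty$, equal $|m|^{-p}$ times a function that is jointly analytic in $1/m$ and the parameters. Therefore $(1+m^2)^{p+1/2}f(m)$ is jointly continuous in $m\in[-\infty,\infty]$ and the parameters. It is strictly positive for the parameters of $Y$, and by compactness it stays positive nearby.

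Integrating $q$ times from $+\infty$ and from $-\infty$ gives
$$
U(m)=\int_m^\infty\frac{(x-m)^p}{p!}f(x)\dd x,\qquad V(m)=\int_{-\infty}^m\frac{(m-x)^p}{p!}f(x)\dd x .
$$
Hence $P(m)=\int_\R(m-x)^pf(x)\dd x/p!$. So $f$ is a probability density whose first $p$ moments are those encoded by $P$, and for which $U_q=U$ and $V_q=V$. Differentiating $UV=W$ gives \eqref{eq:main}. By \eqref{eq:c}, the tail constant is a fixed multiple of $W$. This proves the first two assertions.

Finally let $p\ge3$. Change only $W$ if $p$ is odd, and change only the $p$-th moment if $p$ is even. The resulting distribution differs from that of $Y$ and has the same first $p^*-1$ moments. Since it has the mean, variance and tail index of $Y$, it is not a Student distribution. \qed

\end{document}
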